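# Which Parameters Stay Frozen? Long-Time Parameter Freezing in VQE Is Undecidable for Periodic Spin Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter freezing lowers the measurement cost of the variational quantum eigensolver (VQE) by predicting, from a description of the Hamiltonian, which angles training will leave idle. We prove that no such predictor can be correct in general when training time is unrestricted. The result covers every fixed-depth hardware-efficient ansatz on an $N$-qubit chain that ends in an $R_Y$ layer and fixes $|0^N\rangle$ at zero angles. Training is gradient descent with a small constant step and with exact gradients or small bounded noise. The initial angles are random and either bounded by a small constant or Gaussian with variance $O(1/\log N)$.

From any Turing machine we build a finite-range Hamiltonian that is periodic up to boundary terms. If the machine never halts, then on all long chains 99% of the parameters keep negligible gradients forever, and the energy stays an extensive amount above the optimum. If it halts, then on all sufficiently long chains extensively many of these parameters become active, after exponentially many steps, and training reaches the optimal energy density up to a small error. For real ansätze this is the true ground energy density. Thus neither the density of active parameters nor the energy density attained by VQE can be computed to a fixed constant accuracy, although the ground energy density can. At finite size, the same predictions are PSPACE-hard.

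## 1 Introduction

VQE [1] searches for a low-energy state by adjusting the angles of a quantum circuit. With the parameter-shift rule, every angle costs additional circuit runs at every step. Several methods therefore stop updating, or remove, gates that appear unimportant [2, 3].

Peng et al. [4] go further. They observe that many angles have small gradients throughout training, and they train a neural network, TITAN, to identify these angles in advance. Its inputs are the couplings of the Hamiltonian and the layout of the circuit, and one network serves all system sizes. Its success on spin chains suggests a principle: a local, periodic model trained by a local rule should have a freezing pattern that can be inferred from its unit cell. The ground energy density obeys such a principle, since it can be approximated by cutting the chain into short blocks. Does the outcome of training obey it too?

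We show that it does not. Our first contribution is a simulation theorem (Theorem 1). Gradient descent on a chain Hamiltonian with bounded couplings can carry out any linear-space computation, and the answer decides whether an extensive set of parameters ever becomes active. Our second contribution is the resulting set of limits on prediction. Freezing is undecidable for periodic chains and PSPACE-hard at finite size. Its dependence on size can be as irregular as any linear-space predicate.

The proof has three obstacles to overcome.

- Descent can release only $O(N)$ energy, while the computation takes exponentially many steps. We encode the computation in an exactly flat valley and tilt it through a train of angle-doubling gears.
- Random initialization supplies extensive energy, far more than the height of the valley walls. We prove a local confinement estimate that is uniform in $N$.
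- A multilayer ansatz has redundant parameters and singular points, so its trajectory is hard to follow for a long time. We classify the possible endpoints instead.

These are worst-case results for engineered Hamiltonians and unrestricted training time. They do not contradict the experiments of [4]. They show that locality, periodicity and small-angle initialization do not suffice for a general guarantee.

## 2 Background and Related Works

**VQE and admissible ansätze.** We consider hardware-efficient circuits [5] of fixed depth $L$ on an open chain of $N$ qubits. They consist of one-qubit and nearest-neighbor gates, repeated periodically along the chain. Each gate is fixed or is a Pauli rotation with its own angle. There are $P=\Theta(N)$ angles.

An ansatz $U(\theta)$ is *admissible* if its last layer applies a trainable $R_Y$ to every qubit and $U(0)|0^N\rangle=|0^N\rangle$ up to a phase. It is *real* if all its gates are real matrices. A trailing layer of CZ gates is also allowed, since it can be absorbed into the Hamiltonian. Examples at every depth are the $R_X$–$R_Y$–CZ circuit of [6] and the real $R_Y$–CZ circuit in Theorem 1 of [4], without its layer of random fixed gates.

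We write
$$E(\theta)=\langle0^N|U(\theta)^\dagger HU(\theta)|0^N\rangle,\qquad E_{\min}=\min_\theta E(\theta),$$
and denote the ground energy of $H$ by $E_0$.

**Training.** The initial point $\theta_0$ has a probability density supported in $[-\gamma,\gamma]^P$. The update is
$$\theta_{t+1}=\theta_t-\eta\bigl(\nabla E(\theta_t)+\xi_t\bigr).\tag{1}$$
The entries of the $\xi_t$ are uniform on $[-\sigma,\sigma]$, independently of each other and of $\theta_0$. The case $\sigma=0$ is exact gradient descent. Parameter $j$ is *$\tau$-active* if $|\partial_jE(\theta_t)|\ge\tau$ for some $t$.

Independent centered Gaussian angles of variance at most $\gamma^2/(4\ln P)$ lie in the cube with probability at least $1-2/P$. Every almost-sure statement below therefore holds for them with that probability.

**Local families.** For a word $w$ of length $n$, let $\hat w={\vdash}\,{\triangleright}\,w\,{\triangleleft}\,{\dashv}$ and $\nu=n+4$. A *local family* assigns to $w$ a chain of $\nu$ cells, each with a fixed number of qubits, and the Hamiltonian
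$$H_w=\sum_{i=1}^{\nu}h(\hat w_{i-1},\hat w_i,\hat w_{i+1}).$$
Term $i$ acts on cells $i-1,i,i+1$, with missing cells omitted. The table $h$ is finite and has rational Pauli coefficients. If $w$ is periodic, so is $H_w$, apart from its boundary terms.

**Related works.** Earlier results fall into three groups.

*(i) Hardness of variational optimization.* Global optimization is NP-hard [7], as is local optimization [8], and shallow circuits can have many poor minima [9]. Korpas et al. [10] study undecidability of a minimization problem through Diophantine equations. These works concern the minima of a landscape. In our setting the optimal energy density is easy to approximate, and the hard question is whether training reaches it.

*(ii) Undecidability in spin systems.* The spectral gap is undecidable [11], even on a line [12], and ground states can change abruptly at very large sizes [13]. Such static results cannot make the energy density uncomputable to constant accuracy. Thermalization under unitary dynamics is also undecidable [14]. Our dynamics is dissipative and starts from a random point.

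*(iii) Computation by local optimization.* Predicting discrete local search [15] or online gradient descent [16] can be PSPACE-hard, and so can deciding ground-space connectivity [17]. Finding an arbitrary approximate stationary point is a different problem, classified in [18]. We use one static objective on a line, built from a fixed finite table of terms.

We borrow three ideas. Computing along a flat mechanical valley goes back to Bennett [19]. The reversible tour of a configuration tree is that of Lange, McKenzie and Tapp [20]. The exponentially long angle-doubling valley appears in Nesterov's Chebyshev–Rosenbrock function [21].

## 3 Unpredictable Freezing and Its Implementation

We first state the theorem and then construct the Hamiltonian.

### 3.1 A Dichotomy for Frozen Parameters

The proof of the following theorem is given in Appendices A–C.

**Theorem 1 (Freezing dichotomy).** *Fix an admissible ansatz and a language $\mathcal L$ decidable in deterministic linear space. There are a local family $H_w$, constants $a,\Delta,\tau,\eta_0>0$, and for each size a set $\mathcal S$ containing all but at most $aN/100$ parameters, with the following property.*

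*For every $\varepsilon\in(0,\tau)$ there are $\gamma,\sigma_0,n_0>0$ such that, whenever $n=|w|\ge n_0$, $0<\eta\le\eta_0$ and $0\le\sigma\le\sigma_0$, the iteration (1) almost surely behaves as follows.*

*(i) If $w\notin\mathcal L$, then for all $t$,*
$$\max_{j\in\mathcal S}|\partial_jE(\theta_t)|\le\varepsilon,\qquad E(\theta_t)\ge E(\theta_0)-\varepsilon N,\qquad E(\theta_t)\ge E_{\min}+\Delta N.\tag{2}$$
*When $\sigma=0$, each parameter in $\mathcal S$ also travels a total distance of at most $\varepsilon$.*

*(ii) If $w\in\mathcal L$, then (2) holds for $t\le2^n$. Nevertheless, at least $aN$ parameters in $\mathcal S$ are $\tau$-active, and*
$$\limsup_{t\to\infty}E(\theta_t)\le E_{\min}+\varepsilon N.$$

*For a real ansatz, $E_{\min}$ can be replaced by the ground energy $E_0$ in both parts.*

All constants, including the step size and the initialization width, are independent of $w$ and $N$. We do not track their dependence on the ansatz.

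### 3.2 Construction of the Hamiltonian

Divide the chain into equal stretches, each a multiple of the circuit period in length, and mark the middle qubit of each. Make the stretches long enough to contain the backward light cones of their marked qubits. The marked qubits then have a product reduced state and depend on disjoint, identical blocks of $P_1$ parameters.

For a marked qubit, write
$$(\langle Z\rangle,\langle X\rangle)=r(\cos\varphi,\sin\varphi).$$
Both $r$ and $\varphi$ are analytic where $r>0$. At zero angles, $r=1$ and $\varphi=0$. If $\alpha$ is the last $R_Y$ angle on that qubit, then
$$\partial_\alpha r=0,\qquad\partial_\alpha\varphi=1.\tag{3}$$
Let $D=\sup_{r\ge1/2}|\nabla\varphi|\ge1$, and fix an integer $\Lambda\ge8(1+3D)$.

#### 3.2.1 A Reversible Tape

Bond $i$ of a string joins sites $i$ and $i+1$. A *pass* applies a map on pairs of letters once at every bond.

**Lemma 1.** *There are a finite alphabet with some letters called flagged, two involutions $\mathsf R,\mathsf C$ on pairs of letters, an integer $\kappa$, and unflagged strings $\mathbf a_w$ of length $\nu$, whose $i$th letter is determined by $\hat w_i$, such that for large $n$:*

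*(a) On strings reachable from $\mathbf a_w$ by passes, a pass of either map changes exactly one bond. It is an involution and does not depend on the order of the bonds. The map $\mathsf R$ never changes which sites are flagged.*

*(b) If $w\notin\mathcal L$, no reachable string has a flagged letter.*

*(c) If $w\in\mathcal L$, site 2 of $\mathsf R(\mathsf{CR})^{T-1}\mathbf a_w$ is flagged, where $T=2^{\kappa\nu}$.*

#### 3.2.2 A Gear Train

Extend the tape by dummy sites to a total of $m=(\kappa+1)\nu$ sites. At clock value $s\in\mathbb R$, site $i$ has gear angle
$$g_i(s)=2^{1-i}s.$$
Bond $i$ is in its *up window* when $g_i\in[0.6,0.8]$ modulo $2\pi$, and in its *down window* when $g_i\in[-0.8,-0.6]$. Since $g_i=2g_{i+1}$, adjacent bonds are never in windows at the same time.

The *symbol* at a site consists of its letter and two bits. These bits record the presence of two tokens, the *carriage* and the *messenger*, which both start at site 1. During each window, a tape bond $i<\nu$ performs the following permutation of its pair of symbols.

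1. In an up window, it applies $\mathsf R$ if the carriage is on the bond.
2. In a down window, it applies $\mathsf C$ if the carriage is on the bond and the messenger is not.
3. In either window, it then exchanges the token bits of its two sites.

Every other bond exchanges only the messenger bits. Put $s_*=2^{m-1}\pi$, so that $g_m(s_*)=\pi$.

**Lemma 2.** *This evolution has period $2s_*$. Site 2 is unflagged for $|s|\le2^n$. If $w\notin\mathcal L$, it is always unflagged. If $w\in\mathcal L$, it is flagged at $s=s_*$.*

We now make the motion continuous. Encode the symbols at site $i$ by distinct angles $y_i$, with the initial symbol at $0$. Place unflagged symbols strictly within $1/\Lambda$ of $0$, and flagged symbols strictly within $1/\Lambda$ of $\pi$.

Realize each bond permutation by smooth paths in the torus of $(y_i,y_{i+1})$, one for each pair of symbols. The paths are parametrized by $g_i$ and are stationary outside the window. A coordinate that starts and ends unflagged stays within $1/\Lambda$ of $0$. We choose the paths so that no two meet at the same value of $g_i$. A generic choice has this property, because a collision imposes two equations on one variable.

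The result is a closed curve
$$\Gamma(s)=(g(s),y(s)),\qquad\Gamma(0)=0.$$
Distances between points $x=(g,y)$ are measured in the maximum norm on the torus. Define the gear constraints
$$c_i^g=\sin(g_i-2g_{i+1}),\qquad 1\le i<m.$$

**Lemma 3.** *There are constants $\rho\in(0,1/\Lambda)$, $\delta_0>0$ and $C$, and rational trigonometric polynomials $c_i^y(g_{i-1},g_i,y_{i-1},y_i,y_{i+1})$ for $1\le i\le m$, as follows. Each vanishes at $0$ and is determined by the initial symbols and bond types at sites $i-1,i,i+1$. If $x$ is within $\rho$ of $\Gamma(s)$, then:*

*(a) The square matrices $\partial c^y/\partial y$ and $A=\partial(c^g,c^y)/\partial(g_2,\dots,g_m,y)$ have inverses of operator norm at most $C$.*

*(b) If all constraints have absolute value at most $\delta\le\delta_0$ at $x$, there is $s'$ with*
$$|s'-s|\le\rho,\qquad|g-g(s')|_\infty\le2\delta,\qquad|x-\Gamma(s')|_\infty\le\rho/2.$$

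There is one constraint fewer than there are variables. The polynomial constraints therefore still vanish exactly along a curve, although they only approximate the smooth motion.

#### 3.2.3 The Qubit Hamiltonian

Add $K=p\nu$ angles $u_1,\dots,u_K$, called *dominoes*. We call each of the angles $g_i,y_i,u_k$ a *rotor*, and represent each rotor by $M$ marked qubits, its *copies*. Here $M$ is even and at least twice the degree of every constraint, and $p=800(\kappa+1)MP_1$.

Let $|x\rangle=\cos(x/2)|0\rangle+\sin(x/2)|1\rangle$. A trigonometric polynomial of degree at most $M/2$ is a homogeneous polynomial of degree $M$ in these two amplitudes. Hence each constraint can be written as
$$c(x)=\langle\psi_c|\bigotimes_v|x_v\rangle^{\otimes M},$$
where $v$ runs over its rotors. The vector $\psi_c$ can be taken rational and symmetric in the copies of each rotor.

Let $\hat\chi[v]$ be the average of $|1\rangle\langle1|$ over the copies of rotor $v$. Abbreviate $\hat\chi_0=\hat\chi[y_2]$ and $\hat\chi_k=\hat\chi[u_k]$. For rational constants $J$ large and $\lambda>0$ small, define
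$$H_w=\hat S+\lambda\hat B,$$
$$\hat S=J\sum_v\sum_{b<b'\in v}(1-X_bX_{b'}-Y_bY_{b'}-Z_bZ_{b'})+\sum_c|\psi_c\rangle\langle\psi_c|,$$
$$\hat B=(1-\hat\chi[g_m])+\hat\chi_1(1-3\hat\chi_0)+\sum_{k=2}^K\hat\chi_k(1-\Lambda\hat\chi_{k-1}).$$

Every term of $\hat S$ is positive semidefinite. These terms align the copies and create the valley. The first term of $\hat B$ drives the slowest gear toward $\pi$. The second destabilizes the first domino when the flag is raised. The remaining terms let each fallen domino topple the next.

If the ansatz is not real, delete from $H_w$ every Pauli string containing a $Y$. In either case, $E(\theta)$ is the expectation of the undeleted operator in the product state with Bloch vectors $(r_b\sin\varphi_b,0,r_b\cos\varphi_b)$. We drop hats for expectations, so that $E=S+\lambda B$ and each term of $S$ is nonnegative.

Finally, fold the gear train back along the tape. Cell $i$ contains tape site $i$, the dummy sites $\nu+\kappa(\nu-i)+1,\dots,\nu+\kappa(\nu-i+1)$, and the $i$th group of $p$ dominoes. Every term now acts within three consecutive cells, and $H_w$ is a local family.

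Let $\mathcal S$ contain all parameters outside the blocks of the gear and symbol rotors. It omits at most $2(\kappa+1)MP_1\nu=K/400$ parameters. Define the constant $a$ by $aN=K/4$.

## 4 Consequences for Freezing Predictors

Fix an admissible ansatz. In each application of Theorem 1, take $\varepsilon<\min(\tau,\Delta/4)$ and fix permitted values of $\gamma,\eta,\sigma$.

Call a set of parameters *sufficient* if changing only those parameters from their initial values can give energy at most $\inf_tE(\theta_t)+\Delta N/2$. The two alternatives then differ as follows.

| Quantity | Alternative (i) | Alternative (ii) |
|---|---|---|
| Number of $\tau$-active parameters | at most $aN/100$ | at least $aN$ |
| Long-time energy error per qubit | at least $\Delta$ | at most $\Delta/4$ |
| Size of a smallest sufficient set | $0$ | $\Omega(N)$ |

For the last entry, a sufficient set must lower the initial energy by at least $\Delta N/4$, and one parameter can change the energy by only $O(1)$.

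**Corollary 1 (Periodic chains).** *There is a local family for which the following problem is undecidable. Given a word $z$, decide whether $H_{z^r}$ satisfies alternative (i) for all large $r$ or alternative (ii) for all large $r$, under the promise that one of these holds. Moreover, no computable function of $z$ bounds the size at which the behavior can switch from (i) to (ii).*

*Proof.* Let $\mathcal L$ consist of the words $(e\#)^r$ such that the binary-tape Turing machine with code $e$ halts on empty input within $r$ steps. This language is decidable in linear space. Take $z=e\#$ and $r\ge n_0$. Alternative (ii) holds exactly when $r$ is at least the halting time. Either a decision procedure or a computable bound would solve the halting problem. ∎

Thus none of the three quantities in the table can be computed in the large-size limit, per qubit and to a sufficiently small constant accuracy. In contrast, cutting any local family into blocks approximates $E_0/N$ to any desired accuracy.

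**Corollary 2 (Finite chains).** *There is a local family for which deciding between (i) and (ii), given $H_w$, is PSPACE-hard.*

*Proof.* By padding, some PSPACE-complete language is decidable in linear space. The map $w\mapsto H_w$ is a table lookup. ∎

**Corollary 3 (Transfer across sizes).** *Let $I\subseteq\mathbb N$ be a set for which membership of $n$ is decidable in space $O(n)$. There is one interaction, repeated in every bulk cell and supplemented by fixed boundary terms, such that for large $n$ the chain with $n+4$ cells satisfies (ii) if $n\in I$ and (i) otherwise.*

*Proof.* Apply Theorem 1 to the unary language of $I$. ∎

For example, there is a fixed spin chain on which the $R_Y$–CZ ansatz trains to near the ground energy density, for large $n$, precisely when $n$ is prime.

**Fixed training horizons.** Unrestricted time matters. During the first $t$ steps of (1), a parameter depends only on the couplings, initial angles and noise within $O(t)$ cells. For independent, identically distributed initial angles, bulk freezing statistics at a fixed horizon therefore transfer exactly to longer chains. Part (ii) shows the limit of such statistics: a parameter can look frozen for $2^n$ steps and still become active later.

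## 5 Conclusion

For every admissible fixed-depth ansatz, the long-time outcome of VQE from small random angles is undecidable on periodic chains and PSPACE-hard on finite ones. The unpredictable effect is extensive in both the energy and the number of active parameters. A general guarantee for predictive freezing must therefore restrict the Hamiltonians, the training horizon or the training protocol.

Our interactions have a large constant range, and activation takes exponentially many steps. We do not cover untruncated Gaussian initialization with variance independent of $N$, or unbounded gradient noise. Rare large fluctuations could topple the dominoes in either case. Whether undecidability persists in those settings, or for polynomial training times on a line, remains open.

## References

[1] A. Peruzzo et al. A variational eigenvalue solver on a photonic quantum processor. *Nat. Commun.* 5, 4213 (2014).

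[2] J. Pankkonen, L. Ylinen, M. Raasakka, A. Marchesin, I. Tittonen. Gate freezing method for gradient-free variational quantum algorithms in circuit optimization. arXiv:2507.07742.

[3] M. Kölle et al. Investigating the lottery ticket hypothesis for variational quantum circuits. arXiv:2509.11190.

[4] Y. Peng, X. Li, S. Y.-C. Chen, K. Zhang, Z. Liang, Y. Wang, Y. Du. TITAN: A trajectory-informed technique for adaptive parameter freezing in large-scale VQE. arXiv:2509.15193.

[5] A. Kandala et al. Hardware-efficient variational quantum eigensolver for small molecules and quantum magnets. *Nature* 549, 242 (2017).

[6] K. Zhang, L. Liu, M.-H. Hsieh, D. Tao. Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits. NeurIPS 2022.

[7] L. Bittel, M. Kliesch. Training variational quantum algorithms is NP-hard. *Phys. Rev. Lett.* 127, 120502 (2021).

[8] D. E. Koh, T. Mundo, I. Sakos, A. Varvitsiotis. Training variational quantum algorithms is NP-hard, even locally. arXiv:2610.05128.

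[9] E. Anschuetz, B. Kiani. Quantum variational algorithms are swamped with traps. *Nat. Commun.* 13, 7760 (2022).

[10] G. Korpas, V. Kungurtsev, J. Mareček. Undecidable problems associated with variational quantum algorithms. arXiv:2503.23723.

[11] T. Cubitt, D. Pérez-García, M. Wolf. Undecidability of the spectral gap. *Nature* 528, 207 (2015).

[12] J. Bausch, T. Cubitt, A. Lucia, D. Pérez-García. Undecidability of the spectral gap in one dimension. *Phys. Rev. X* 10, 031038 (2020).

[13] J. Bausch, T. Cubitt, A. Lucia, D. Pérez-García, M. Wolf. Size-driven quantum phase transitions. *PNAS* 115, 19 (2018).

[14] N. Shiraishi, K. Matsumoto. Undecidability in quantum thermalization. *Nat. Commun.* 12, 5084 (2021).

[15] C. Papadimitriou, A. Schäffer, M. Yannakakis. On the complexity of local search. STOC 1990.

[16] V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. COLT 2019.

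[17] S. Gharibian, J. Sikora. Ground state connectivity of local Hamiltonians. ICALP 2015.

[18] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. STOC 2021.

[19] C. Bennett. The thermodynamics of computation—a review. *Int. J. Theor. Phys.* 21, 905 (1982).

[20] K.-J. Lange, P. McKenzie, A. Tapp. Reversible space equals deterministic space. *J. Comput. Syst. Sci.* 60, 354 (2000).

[21] M. Gürbüzbalaban, M. Overton. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Anal.* 75, 1282 (2012).

[22] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531 (2005).

[23] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 311 (2019).

## Appendix A. The Tape and the Valley

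### Proof of Lemma 1

**The configuration graph.** Take a deterministic one-tape machine for $\mathcal L$ with state set $Q$ and alphabet $\Sigma$. We may assume that it starts on $\triangleright$, moves at every step, stays between $\triangleright$ and $\triangleleft$, and preserves these markers. It accepts by stopping on $\triangleright$ in state $q_{\rm acc}$.

Write a configuration as a string of length $\nu$, with the state attached to the scanned letter. Each transition gives rules that rewrite two adjacent letters and move the head across their bond. We include no rule involving the outer letters $\vdash,\dashv$.

Let $G_1$ be the undirected component of the initial configuration. Then $|G_1|\le\nu|Q||\Sigma|^n$. Every configuration has at most one successor. Hence $G_1$ contains an accepting configuration exactly when $w\in\mathcal L$, and in that case it is a tree with exactly one such configuration.

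Choose $\kappa$ with $2^\kappa>|\Sigma|$. Add a state $q_*$, a flagged marker $\triangleright^*$, and $2^{\kappa+1}$ colored versions $b^{(j)}$ of every non-marker letter $b\in\Sigma$. For $b'\in\Sigma$, add the rules
$$(q_{\rm acc},\triangleright)\,b'\to\triangleright^*\,(q_*,b'),\qquad(q_*,b)\,b'\to b^{(j)}\,(q_*,b').$$
If $w\notin\mathcal L$, the component is unchanged. Otherwise a single edge joins $G_1$ to a complete $2^{\kappa+1}$-ary tree $G_2$ of depth $n$. Site 2 is flagged throughout $G_2$.

**The involutions.** List all rules and their reversals as $\alpha_k\to\alpha_{\bar k}$, where $k\in\mathbb Z/d$ and $\bar k$ indexes the reverse rule. Decorate the head with a pair $(k,\pm)$, initially $(0,-)$. Both involutions fix every pair that does not contain exactly one head. On the other pairs they act as follows.

- If the head is on the left, $\mathsf R$ exchanges $(k,-)$ with $(k+1,+)$. Otherwise it does nothing.
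- If the head has index $k$ and lies on the same side as in $\alpha_k$, then $\mathsf C$ flips its sign. If the undecorated pair also equals $\alpha_k$, it replaces that pair by $\alpha_{\bar k}$ and $k$ by $\bar k$. If the head lies on the other side, it does nothing.

The head never reaches an outer site. Thus each map changes exactly one bond, and it can change only that same bond of the resulting string. This proves (a). The undecorated string stays in its component, which proves (b).

The map $\mathsf{CR}$ moves to the next rule and follows it when it applies. On a finite tree this is the usual tour [20]: one cycle through all configuration–index pairs, crossing each edge once in each direction. If $w\in\mathcal L$, the tour enters $G_2$ within $d|G_1|$ steps and stays there for $d|G_2|$ steps. For large $n$,
$$d|G_1|<T-1<2^{(\kappa+1)n}\le|G_2|.$$
This proves (c). ∎

### Proof of Lemma 2

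Consider a token that is exchanged on bonds $1,\dots,b$. Here $b=\nu-1$ for the carriage and $b=m-1$ for the messenger. Write $g_b(s)\equiv z\in(-\pi,\pi]$.

We claim that the token crosses bond $i$ exactly when $2^{b-i}|z|\in[0.6,0.8]$, moving right for $z>0$ and left for $z<0$. These intervals are disjoint and occur in the required order. Any other window of bond $i$ has $2^{b-i}|z|\ge2\pi-0.8$. This forces $i<b$ and $2^{b-i-1}|z|>0.8$, so the token is then beyond site $i+1$. The claim follows by induction over the windows.

Between $s=0$ and $s=s_*$, the angle $g_{\nu-1}$ makes $T$ turns. The carriage therefore makes $T$ rightward and $T$ leftward passes, in alternation.

The messenger is on the tape only when $g_{\nu-1}(s)$ is within $1.6$ of a multiple of $2\pi T$. It then crosses each tape bond together with the carriage. Thus it suppresses exactly the last application of $\mathsf C$.

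At $s_*$, both tokens are back at site 1, and the tape has undergone $\mathsf R(\mathsf{CR})^{T-1}$. This is a palindrome of involutions and hence an involution. The window schedule has period $s_*$, so the evolution has period $2s_*$.

For $|s|\le2^n$ we have $|g_{\nu-1}(s)|\le1/4$. Only the first $\mathsf R$ pass and the suppressed pass meet this interval. All assertions about the flag now follow from Lemma 1. ∎

### Proof of Lemma 3

**Smooth constraints.** Widen the windows to $\pm(0.55,0.85)$. Near $\Gamma$, adjacent bonds still cannot both be in widened windows.

If bond $i$ is in a widened window, $(y_i,y_{i+1})$ is close to exactly one of its paths, evaluated at $g_i$. Define $(\tilde c_i,\tilde c_{i+1})$ as the displacement from that point. If neither bond at site $i$ is in an original window, define $\tilde c_i$ as the displacement of $y_i$ from the nearest symbol angle. The definitions agree on overlaps, because the paths are stationary there.

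There are finitely many local types. Hence there is a uniform $\rho_0>0$ such that, within $\rho_0$ of $\Gamma(s)$,
$$\frac{\partial\tilde c}{\partial y}=I,\qquad|\tilde c_i(x)-(y_i-y_i(s))|\le C|g-g(s)|_\infty.\tag{4}$$
After decreasing $\rho_0$, extend these functions smoothly to their tori using cutoffs.

The curve $\Gamma$ has a uniform Lipschitz constant $C_\Gamma$. Choose $\rho<\min\{1/\Lambda,\rho_0/(1+C_\Gamma)\}$. Approximate each $\tilde c_i$ in $C^1$, to within $\min(\rho/4,1/100)$, by a rational trigonometric polynomial $c_i^y$. Since $\tilde c_i(0)=0$, we can also require $c_i^y(0)=0$.

**Part (a).** The matrix $\partial c^y/\partial y$ differs from $I$ by a tridiagonal matrix with entries at most $1/100$. The matrix $A$ is block triangular with a bounded off-diagonal block. Its other diagonal block is
$$\operatorname{diag}\bigl(\cos(g_i-2g_{i+1})\bigr)\,(-2I+\text{shift}),$$
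and all these cosines exceed $1/2$. Both diagonal blocks have uniformly bounded inverses.

**Part (b).** Put $e_i=g_i-g_i(s)$ and $s'=s+e_1$. The gear constraints give $|e_i-2e_{i+1}|\le2\delta$. Summing a geometric series gives $|e_i-2^{1-i}e_1|\le2\delta$, which is the bound on $g-g(s')$.

The point $x$ is within $\rho_0$ of $\Gamma(s')$. Applying (4) there gives
$$|y_i-y_i(s')|\le\delta+\rho/4+2C\delta.$$
For small $\delta_0$, both bounds are at most $\rho/2$. ∎

## Appendix B. Training Dynamics

We use two standard results.

**(F1) Łojasiewicz inequality** (see [22]). If $f$ is analytic near a compact level set $\{f=f_*\}$, then near that set
$$|\nabla f|\ge c|f-f_*|^\vartheta$$
for some $c>0$ and $\vartheta\in(0,1)$. Suppose a sequence in this neighborhood satisfies $f(\theta_t)\ge f_*$ and $f(\theta_t)-f(\theta_{t+1})\ge c'|\nabla f(\theta_t)|\,|\theta_{t+1}-\theta_t|$, and stops if the gradient vanishes. By concavity, its total length is at most $C(f(\theta_0)-f_*)^{1-\vartheta}$. In particular, gradient descent on a trigonometric polynomial converges to a critical point when $\eta<1/\sup\|\nabla^2f\|$.

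**(F2) Saddle avoidance** [23]. For such a step size, the initial points from which gradient descent converges to a point with a negative Hessian eigenvalue form a null set.

The Hessian of $E$ is banded with bounded entries, so the condition on $\eta$ is uniform in $N$. The remaining constants are chosen in the order $J;\ \mu,\delta;\ \delta_1;\ \lambda;\ v_0;\ \eta_0$. None depends on $w$, and we always take $2\Lambda\lambda\le1$.

Call $\theta$ *regular* if every marked qubit $b$ has $r_b\ge1-\delta$, and the copies of each rotor $v$ have angles
$$\varphi_b=x_v+d_b,\qquad\sum_{b\in v}d_b=0,\qquad|d_b|\le\delta.$$
This defines the rotor angles $x=(g,y)$ and $u$ as functions of $\theta$. Take $\delta\le\min\{\delta_0,1/(100\Lambda)\}$ small enough that (F1), applied to $r$, gives
$$1-r_b\le C|\nabla r_b|\tag{5}$$
at regular points.

Assign every parameter, qubit, rotor, constraint and energy term to its cell. For an array $z$ indexed by such objects, define
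$$\|z\|_j^2=\sum_b e^{-\mu|\operatorname{cell}(b)-j|}|z_b|^2.$$
Below, "nearby" means within a fixed number of cells.

**Lemma 4 (Rigidity).** *For large $J$, at regular points and for $F\in\{S,E\}$,*
$$\|\nabla r\|_j+\|d\|_j\le C\|\nabla F\|_j.$$
*If $x$ is also within $\rho$ of $\Gamma$, then $\|c(x)\|_j\le C\|\nabla S\|_j$. The constant is uniform in $j$ and in all sufficiently small $\mu$.*

*Proof.* The alignment energy of rotor $v$ is
$$\Phi_v=J\sum_{b<b'\in v}\bigl(1-r_br_{b'}\cos(\varphi_b-\varphi_{b'})\bigr).$$
Write $F=\sum_v\Phi_v+G$. The function $G$ is symmetric in the copies of each rotor, and its derivatives are bounded independently of $J$. Thus $\partial F/\partial r_b\le-1$ for large $J$.

Let $f_b=\partial F/\partial\varphi_b$. On the parameter block of qubit $b$,
$$\nabla_bF=\frac{\partial F}{\partial r_b}\nabla r_b+f_b\nabla\varphi_b.$$
Equation (3) therefore gives
$$|f_b|\le|\nabla_bF|,\qquad|\nabla r_b|\le(1+D)|\nabla_bF|.\tag{6}$$

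Let $\bar G$ be the restriction of $G$ to aligned copies of radius 1. Set the radii to 1 and then, in $G$ only, set the deviations to 0. By symmetry, for $b\in v$,
$$f_b=J\sum_{b'\in v}\sin(d_b-d_{b'})+\frac{\partial_v\bar G}{M}+O\Bigl(\sum_{\rm nearby}|d_{b'}|\Bigr)+O_J\Bigl(\sum_{\rm nearby}(1-r_{b'})\Bigr).\tag{7}$$
The constant in the first error term does not depend on $J$.

Multiply (7) by $d_b$ and its weight, and sum over $b$. The second term cancels within each rotor. The first contributes at least $(JM/2)\|d\|_j^2$. Hence
$$(JM/2-C)\|d\|_j\le\|f\|_j+C_J\|1-r\|_j.$$
For large $J$, equations (5) and (6) prove the first claim.

For $F=S$ we have $\bar G=\sum_cc^2$. Equation (7) now gives $\|A^{\mathsf T}c\|_j\le C\|\nabla S\|_j$. The matrix $A$ couples only nearby cells, so conjugation by the square roots of the weights changes it by $O(\mu)$ in norm. Lemma 3(a) proves the second claim for small $\mu$. ∎Define the locally weighted energies
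$$W_j=\sum_{\text{terms }S'\text{ of }S}e^{-\mu|\operatorname{cell}(S')-j|}S'.$$
Choose $\delta_1$ so small that $\max_jW_j\le\delta_1$ implies regularity and $|c(x)|\le\delta$ for every constraint. This is possible because small $\Phi_v$ forces nearly aligned copies of radius near 1, and each constraint term is then close to $c(x)^2$.

Consider the compact subset of the parameter torus
$$\mathcal K=\{\theta:\ \max_jW_j\le\delta_1,\ \operatorname{dist}(x,\Gamma)\le\rho/2\}.$$
All terms of $S$ vanish at $0$. Hence $\mathcal K$ contains $[-\gamma,\gamma]^P$ for some $\gamma>0$ independent of $N$.

**Lemma 5 (Confinement).** *For small $\mu$ and $\eta_0$, every $\theta\in\mathcal K$, every vector $\omega$ and every $\eta\le\eta_0$ satisfy*
$$W_j\bigl(\theta-\eta(\nabla S+\omega)\bigr)\le W_j-\eta\bigl(c_1W_j^2-C_1\|\omega\|_j^2\bigr),\tag{8}$$
*with constants $c_1,C_1>0$. For small $\lambda$ and $\sigma\le\lambda$, the iteration (1) preserves $\mathcal K$. The clock value witnessing membership in $\mathcal K$ can be chosen to change by at most $\rho$ per step.*

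*Proof.* Let $Z_i$ be the sum of $|\nabla r_b|$, $|d_b|$ and $|c(x)|$ over cell $i$. A term $S'$ and its angular derivatives vanish when its radii equal 1, its copies are aligned, and its constraint, if any, vanishes. By (5) and the chain rule,
$$S'+|\nabla S'|\le C\sum_{\rm nearby}Z_i.$$
Lemma 4 gives $\|Z\|_j\le C\|\nabla S\|_j$.

Weights of nearby cells differ by a factor $1+O(\mu)$. For small $\mu$, it follows that
$$\langle\nabla W_j,\nabla S+\omega\rangle\ge(1-C\mu)\|\nabla S\|_j^2-C\|\nabla S\|_j\|\omega\|_j\ge\tfrac12\|\nabla S\|_j^2-C'\|\omega\|_j^2.$$
The second-order Taylor remainder is at most $C\eta^2\|\nabla S+\omega\|_j^2$. Also, Cauchy–Schwarz gives
$$W_j\le C\mu^{-1/2}\|Z\|_j\le C'\mu^{-1/2}\|\nabla S\|_j.$$
These estimates prove (8).

In (1), $\omega=\lambda\nabla B+\xi_t$, so $\|\omega\|_j^2\le C\lambda^2/\mu$. Choose $\lambda$ so that $C_1\|\omega\|_j^2\le c_1\delta_1^2$. For small $\eta_0$, the map $W\mapsto W-\eta c_1W^2$ is increasing on $[0,\delta_1]$. Hence every bound $W_j\le\delta_1$ is preserved.

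Each rotor moves by at most $C\eta\le\rho/2$. The new point is therefore within $\rho$ of the old point of $\Gamma$, and Lemma 3(b) restores the distance $\rho/2$. ∎

The coefficient of $\chi_k$ in $B$, which we call its *field*, is
$$h_1=1-3\chi_0-\Lambda\chi_2,\qquad h_k=1-\Lambda(\chi_{k-1}+\chi_{k+1})\quad(k\ge2),$$
where $\chi_{K+1}=0$.

**Lemma 6 (Endpoints).** *Let $w\in\mathcal L$. If $\theta\in\mathcal K$ is a critical point of $E$ with positive semidefinite Hessian, then every copy of every domino is in state $|1\rangle$.*

*Proof.* Lemma 4 and (5) show that all radii equal 1 and all copies are aligned. Varying the last angles of a rotor's copies together restricts $E$ to
$$\mathcal E(g,y,u)=\sum_cc(g,y)^2+\lambda B,\qquad\chi[v]=\frac{1-\cos x_v}{2}.$$
This function also has zero gradient and positive semidefinite Hessian at the given point.

*Every domino has $\chi_k\in\{0,1\}$.* Suppose $0<\chi_k<1$. Then $\sin u_k\ne0$, so criticality gives $h_k=0$. The diagonal Hessian entry for $u_k$ is therefore zero. Positive semidefiniteness forces its entire row to vanish.

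The mixed derivative with an adjacent domino is a nonzero multiple of $\sin u_k\sin u_{k\pm1}$. For $k=1$, the same holds with $y_2$ in place of $u_0$. Consequently $\chi_{k-1},\chi_{k+1}\in\{0,1\}$. None of these values gives $h_k=0$, a contradiction.

*All dominoes agree.* A domino with $\chi_k=0$ beside one with value 1 has $h_k\le1-\Lambda<0$. Its second derivative $\lambda h_k/2$ is negative, which is impossible.

*They cannot all have value 0.* In that case they exert no force on $y_2$. The equations for $y$ read $(\partial c^y/\partial y)^{\mathsf T}c^y=0$, so $c^y=0$. The equation for $g_1$ then gives $c_1^g=0$. The equations for $g_2,\dots,g_{m-1}$ successively give $c_2^g=\dots=c_{m-1}^g=0$. The last equation gives $\sin g_m=0$.

Since $\partial c^y/\partial y$ is invertible, the constraints vanish on a smooth curve through this point, parametrized by $g_m$. Along that curve, with the dominoes fixed,
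$$\mathcal E=\lambda(1+\cos g_m)/2.$$
The Hessian condition excludes $g_m=0$, so $g_m=\pi$.

Apply Lemma 3(b) with zero constraint error. It gives $s'\equiv s_*$ modulo $2s_*$. By Lemma 2, $y_2$ is within $2/\Lambda$ of $\pi$. Thus $h_1=1-3\chi_0<0$, and the second derivative in $u_1$ is negative. This is the required contradiction. ∎

We also need to know that both domino states persist. Define
$$V_k^{0}=\Phi_{u_k}+\lambda\chi_k,\qquad V_k^{1}=\Phi_{u_k}+\lambda\Lambda_k(1-\chi_k),$$
where $\Lambda_1=\Lambda_K=\Lambda$ and $\Lambda_k=2\Lambda$ otherwise.

**Lemma 7 (Persistence).** *There are $v_0,c_2>0$ such that, for $0<v\le v_0$, $\sigma\le c_2v^2$ and $\eta\le\eta_0$:*

*(a) The condition $\max_kV_k^0\le v$ is preserved by every step at which $\chi_0\le1/\Lambda$. At these steps, all domino gradients are $O(\sqrt v)$. If $\sigma=0$, each domino parameter travels at most $Cv^{1-\vartheta}$ during any consecutive run of them, for a fixed $\vartheta<1$.*

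*(b) The condition $\max_kV_k^1\le v$ is preserved by every step.*

*Proof.* Fix one domino and let $V$ be $V_k^0$ or $V_k^1$. In the second case, measure its angles from $\pi$. In both cases,
$$V=\Phi+\lambda'\chi',\qquad\chi'=\frac1{2M}\sum_b(1-r_b\cos\varphi_b),\qquad0<\lambda'\le1.$$
For small $v_0$, the bound $V\le v_0$ implies $\chi'\le\Lambda^{-2}$, $r_b\ge0.9$ and $|\varphi_b|\le0.1$. By (F1), it also implies $|\nabla V|\ge cV^\vartheta\ge cV$.

Put $f_b=\partial V/\partial\varphi_b$. Alignment contributes nonnegatively to $\sum_b\varphi_bf_b$, so
$$\sum_b\varphi_bf_b\ge\frac{\lambda'}{4M}|\varphi|^2.$$
Inequality (6) holds for $V$ as well. Hence $\lambda'|\varphi|/(2M)\le2|\nabla V|$ and
$$\lambda'|\nabla\chi'|\le\frac{\lambda'}{2M}\bigl(|\nabla r|+D|\varphi|\bigr)\le(1+3D)|\nabla V|.$$

In case (a), the field differs from 1 by at most $4/\Lambda$. In case (b), it differs from $-\Lambda_k$ by a relative error of at most $4/\Lambda$. The gradient $\nabla_kE$ on this domino's parameters therefore satisfies
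$$|\nabla_kE-\nabla V|\le\frac{4(1+3D)}\Lambda|\nabla V|\le\tfrac12|\nabla V|.$$
For small $\eta_0$, Taylor's theorem yields
$$V(\theta_{t+1})\le V-\tfrac\eta4|\nabla V|^2+C\eta\sigma\le V-\eta(c'V^2-C\sigma).$$
As in Lemma 5, this preserves $V\le v$ when $C\sigma\le c'v^2$.

A nonnegative function with bounded Hessian satisfies $|\nabla V|\le C\sqrt V$, which proves the gradient bound. When $\sigma=0$, each step has length at most $\tfrac32\eta|\nabla V|$. The displayed decrease and (F1) then give the length bound. ∎

## Appendix C. Proof of Theorem 1

Given $\varepsilon$, choose $v\le v_0$ small. Then choose $\gamma$ and $\sigma_0\le\min(\lambda,c_2v^2)$ small, and $n_0$ large. In particular, every initial point lies in $\mathcal K$, with clock value 0, and satisfies $\max_kV_k^0\le v$.

**The optimum.** Put $B_*=-(\Lambda-1)(K-1)$. The operators $\hat\chi$ commute and have spectrum in $[0,1]$, so $\hat B\succeq B_*-2$.

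Set every parameter to zero except the last angles of the domino copies, which are set to $\pi$. This gives $S=0$ and $B=B_*+2$. Therefore
$$\lambda(B_*-2)\le E_{\min}\le\lambda(B_*+2).\tag{9}$$
For a real ansatz no Pauli strings were deleted, so $\hat S\succeq0$ and (9) also holds for $E_0$. Define the constant $\Delta$ by $\Delta N=\lambda K$.

**Part (i).** By Lemma 5, the trajectory stays in $\mathcal K$. By Lemma 2 and the choice of paths, $|y_2|\le2/\Lambda$ throughout $\mathcal K$. Regularity then gives $\chi_0\le1/\Lambda$.

Lemma 7(a) thus applies forever. It gives the gradient and distance bounds for the domino parameters. All other parameters in $\mathcal S$ have identically zero gradient.

Moreover, $\chi_k\le v/\lambda$ for every domino, so
$$E(\theta_t)\ge-CvN,\qquad E(\theta_0)\le\lambda+C\gamma^2N.$$
Together with (9), these inequalities prove the two energy bounds in (2).

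**Part (ii): the delay.** For $t\le2^n$, Lemma 5 supplies a clock value with $|s_t|\le\rho t\le2^n$. The flag is then down by Lemma 2. The preceding argument proves (2) for these times.

**Part (ii): the dominoes fall.** Consider the open set
$$\mathcal O=\{\theta:\max_kV_k^1<v\}.$$
By (F1), (F2) and Lemma 5, exact gradient descent from almost every point of $\mathcal K$ converges to a critical point in $\mathcal K$ with positive semidefinite Hessian. Lemma 6 gives $V_k^1=0$ at this point for every $k$. The trajectory therefore enters $\mathcal O$. This handles $\sigma=0$.

Suppose $\sigma>0$ and start at any $\theta\in\mathcal K$. After one step, the position has a density supported in $\mathcal K$. Hence some interior noise value, followed by finitely many zero noise values, leads into $\mathcal O$. By continuity, an open set of noise sequences does the same for all starting points near $\theta$.

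Compactness of $\mathcal K$ gives a finite time and a positive lower bound on the probability of entering $\mathcal O$ within that time, both uniform in the starting point. They may depend on $w,\eta,\sigma$. By the Markov property, the trajectory enters $\mathcal O$ almost surely.

In both cases, Lemma 7(b) gives $\max_kV_k^1\le v$ at all later times.

**Part (ii): the energy.** At those times, $B\le B_*+2+CvN$, and $\nabla B$ is $O(\sqrt v)$ on every domino parameter. Its only other nonzero entries belong to $g_m$ and $y_2$, which lie in cells 1 and 2. Thus $\omega=\lambda\nabla B+\xi_t$ satisfies
$$\|\omega\|_j^2\le C(v+\sigma^2+e^{-\mu j}).$$
Iterating (8) gives
$$\limsup_tW_j(\theta_t)\le C(\sqrt v+\sigma+e^{-\mu j/2}).$$
Since $S\le\sum_jW_j$, equation (9) yields
$$\limsup_tE(\theta_t)\le E_{\min}+C(\sqrt v+\sigma)N+C\le E_{\min}+\varepsilon N.$$
For a real ansatz, the same argument applies with $E_0$.

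**Part (ii): the active parameters.** Alignment energy is invariant under a common rotation of all copies. The sum of the derivatives of $E$ in the last angles of domino $k$ is therefore
$$\frac{\lambda h_k}{2M}\sum_br_b\sin\varphi_b.$$
Suppose that
$$|h_k|\ge\tfrac12,\qquad\frac1{4\Lambda}\le\chi_k\le\frac34.\tag{10}$$
Since $\delta\le1/(100\Lambda)$, regularity gives $|M^{-1}\sum_br_b\sin\varphi_b|\ge1/(4\sqrt\Lambda)$. One of the $M$ derivatives then has absolute value at least
$$\tau=\frac{\lambda}{16M\sqrt\Lambda}.$$

Fix $2\le k<K$. The value $\chi_k$ moves from below $1/4$ to above $3/4$ in steps of size $O(\eta)$. For small $\eta_0$, it lies in $[1/4,3/4]$ at some time. If $|h_k|\ge1/2$ at that time, then (10) holds for $k$.

Otherwise,
$$\frac1{2\Lambda}\le\chi_{k-1}+\chi_{k+1}\le\frac3{2\Lambda}.$$
One neighbor then has value in $[1/(4\Lambda),3/(2\Lambda)]$ and field at most $1-\Lambda/4\le-1$. That neighbor satisfies (10).

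Every three consecutive dominoes thus contain a $\tau$-active parameter. There are at least $\lfloor K/3\rfloor\ge K/4=aN$ such parameters, and all of them lie in $\mathcal S$. ∎
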